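# From Divergence to Optimality: Temporal-Difference Learning of Successor Measures with Arbitrary Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric horizon model generates the discounted future of a Markov chain. It is trained by bootstrapping: the target is an observed next state with probability $1-\gamma$, and one of the model's own samples otherwise. Existing guarantees need special structure, such as tabular models or Bellman completeness. We remove this requirement. For any $N$ conditional densities and $n$ on-policy transitions, we give a temporal-difference rule with Kullback–Leibler risk at most $(\varepsilon+n^{-1}\log N)/(1-\gamma)$, where $\varepsilon$ is the error of the best model. No completeness, convexity, boundedness or mixing condition is needed. The result extends to infinite classes, to a single trajectory, and to off-policy data with an estimated sampling density. Lower bounds show that the dependence on sample size, class size, horizon, coverage and misspecification is optimal.

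## 1. Introduction

Predicting where a policy will go is a basic task in reinforcement learning. The successor measure (Dayan, 1993; Blier et al., 2021) is the discounted law of future states, and it determines the value of the policy for every reward. Generative models of this law are called $\gamma$-models or geometric horizon models. They are used for planning, policy composition and offline learning (Janner et al., 2020; Thakoor et al., 2022; Farebrother et al., 2025; Lawson et al., 2026).

These models are learned from single transitions by temporal-difference (TD) methods. At long horizons, almost all of their training targets are their own samples. Such feedback is dangerous even for scalar value functions. TD can diverge with nonlinear models on-policy (Tsitsiklis and Van Roy, 1997) and with linear models off-policy (Baird, 1995), although the class contains the truth.

The usual remedy is to assume *Bellman completeness*: the class contains the bootstrapped target of each of its members. This is hard to justify for generative models, and enlarging the class can destroy it. The following question has, to our knowledge, remained open: *can bootstrapping learn the successor measure with an arbitrary class that merely contains a good model, and at what rate?* We answer it as follows.

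- We give a TD rule with a finite-sample oracle inequality for every countable class, on-policy and off-policy. If the class contains the truth, one synthetic sample per model and transition suffices.
- We show that bootstrapped maximum likelihood can fail from every wrong initialization, while on-policy it contracts over convex classes.
- We prove matching lower bounds. In the appropriate limits, our estimation term is within a factor $e$ of optimal and our on-policy approximation term is within $2/\gamma$. On a single trajectory the constant is exact.

Section 2 gives the setting and earlier work. Section 3 presents the rule and its guarantees, Section 4 compares it with maximum likelihood, and Section 5 gives the lower bounds. Proofs are in the appendices.

## 2. Theoretical Setup

Let $\mathcal S$ be a standard Borel space with a $\sigma$-finite reference measure $dy$. Let $P$ be an unknown Markov kernel on $\mathcal S$. In a decision process, $\mathcal S$ consists of state–action pairs and $P$ follows the target policy. We assume that $P$ and all models have jointly measurable densities, which is automatic on countable spaces. For a kernel $q$, write $q(s)$ for the law at $s$ and $q(y\mid s)$ for its density.

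**Bootstrapped targets:** Fix $\gamma\in(0,1)$ and put $\alpha=1-\gamma$. The successor measure and the Bellman operator are
$$
M=\alpha\sum_{j\ge0}\gamma^jP^{j+1},\qquad Tq=\alpha P+\gamma Pq,\qquad\text{so that } M=TM. \tag{1}
$$
We observe $n$ independent transitions $S_t\sim\mu$, $S_t'\sim P(S_t)$. The TD target of a model $q$ is $\alpha\delta_{S'_t}+\gamma q(S'_t)$.

**Risk and coverage:** For an evaluation distribution $\nu$, define
$$
D_q(s)=\mathsf{KL}\big(M(s)\,\|\,q(s)\big),\qquad R_\nu(q)=\int D_q\,d\nu .
$$
The discounted occupancy started from $\nu$ is
$$
\xi=\alpha\nu+\gamma\nu M=\alpha\nu+\gamma\xi P. \tag{2}
$$
The data are *on-policy* if $\nu=\mu=\mu P$, in which case $\xi=\mu$. Off-policy, we take $\nu$ to be known and assume the coverage condition $\xi\le C\mu$. We write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli laws, and $H^2(\mu,\hat\mu)=\int(\sqrt\mu-\sqrt{\hat\mu})^2\,dy$.

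**Related Work:** Janner et al. (2020) introduced generative training on these targets. Thakoor et al. (2022) proved asymptotic convergence of the cross-entropy version for tabular models, with a weighted KL divergence as Lyapunov function. Blier et al. (2021) treat tabular, linear and reversible settings. Farebrother et al. (2025) prove a Wasserstein contraction when each fitting step is exact. For return distributions, Wu et al. (2023) analyze bootstrapped maximum likelihood with general classes under completeness.

For value functions, realizability and coverage do not suffice in general (Foster et al., 2022). Completeness can be avoided through stronger coverage (Xie and Jiang, 2021) or a second realizable class of weights (Uehara et al., 2020). Closest to our aim, van der Laan and Kallus (2025, 2026) avoid it by projecting in a geometry where the Bellman operator contracts. They use weighted $L^2$ for values and KL for occupancy ratios. We estimate the whole conditional law and use no projection.

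Our rule combines classical ingredients: Jeffrey's (1965) conditioning on uncertain evidence, progressive mixtures (Barron, 1987; Yang and Barron, 1999), and specialist experts (Freund et al., 1997). Reweighting states to stabilize TD appears in Sutton et al. (2016) and Hallak and Mannor (2017). Schapire and Warmuth (1996) gave mixing-free bounds for linear TD. Mou et al. (2023) showed that horizon-dependent approximation factors are unavoidable for linear value estimation.

## 3. Iteratively Reweighted Horizon Models

Let $(q_i)$ be a countable class with prior probabilities $\pi_i>0$. Each model has a measurable *gate* $g_i:\mathcal S\to[0,1]$, which says how much it takes part at each state. On-policy, all gates equal 1.

**Iterative Training Process:** Start from $W_{1,i}=\pi_i$. At step $t$, form
$$
\bar q_t(y\mid s)=\frac{\sum_iW_{t,i}\,g_i(s)\,q_i(y\mid s)}{\sum_iW_{t,i}\,g_i(s)},\qquad
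\rho_{t,i}(y)=\frac{q_i(y\mid S_t)}{\bar q_t(y\mid S_t)} .
$$
Average each likelihood ratio over the TD target, and update:
$$
L_{t,i}=\alpha\,\rho_{t,i}(S'_t)+\gamma\int\rho_{t,i}(y)\,\bar q_t(y\mid S'_t)\,dy, \tag{3}
$$
$$
W_{t+1,i}=W_{t,i}\big(1-g_i(S_t)+g_i(S_t)L_{t,i}\big). \tag{4}
$$
The output is $\hat q=\frac1n\sum_{t=1}^n\bar q_t$.

If the denominator of $\bar q_t$ vanishes at $s$, set $\bar q_t(s)=\sum_i\pi_iq_i(s)$. Set $\rho_{t,i}(y)=1$ where $\bar q_t(y\mid S_t)\in\{0,\infty\}$, and let $0\cdot\infty=0$. Then $\sum_iW_{t,i}g_i(S_t)\rho_{t,i}(y)=\sum_iW_{t,i}g_i(S_t)$ for every $y$, so the weights always sum to one. With unit gates, $W_{t+1}$ is the Bayes posterior given $y$, averaged over $y$ drawn from the TD target.

**Theorem 3.1.** *Suppose $\xi\le\kappa\mu$, and let $g=\kappa^{-1}d\xi/d\mu$. For any models and gates,*
$$
\mathbb E R_\nu(\hat q)\le\frac1{1-\gamma}\inf_i\left\{R_\xi(q_i)+\kappa\int\mathrm{kl}(g,g_i)\,d\mu+\frac\kappa n\log\frac1{\pi_i}\right\}.
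$$

Taking $\kappa=1$ and unit gates gives the on-policy result, which needs no knowledge of $\mu$.

**Corollary 3.2.** *With on-policy data,*
$$
\mathbb E R_\mu(\hat q)\le\frac1{1-\gamma}\inf_i\left\{R_\mu(q_i)+\frac1n\log\frac1{\pi_i}\right\}.
$$

This is the classical bound for supervised density estimation, multiplied by one factor of the horizon.

Off-policy, the ideal gate $g$ depends on the unknown chain. However, each model predicts its own occupancy $\xi_i=\alpha\nu+\gamma\nu q_i$, and only the good model needs an accurate gate. So no separate class of weights is required.

**Corollary 3.3.** *Suppose $\mu$ has a density and $\xi\le C\mu$.*

1. *If $\mu$ is known and $M$ is one of $N$ models, the uniform prior and the gates $g_i=\min\{1,\xi_i/(C\mu)\}$ give*
$$\mathbb E R_\nu(\hat q)\le \frac{C\log N}{(1-\gamma)n}.$$
2. *Let $\hat\mu$ be any fixed density, for example one fitted on a separate sample. For any class, the gates $g_i=\min\{\xi_i/\hat\mu,C\}/(2C)$, equal to $1/2$ where $\hat\mu=0$, give*
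$$
\mathbb E R_\nu(\hat q)\le\frac1{1-\gamma}\inf_i\left\{R_\xi(q_i)+4R_\nu(q_i)+14CH^2(\mu,\hat\mu)+\frac{2C}n\log\frac1{\pi_i}\right\}.
$$

**Remark 3.4 (Continuous classes).** Suppose $\log q_\theta(y\mid s)$ is $\Lambda$-Lipschitz in $\theta\in[-1,1]^p$ for the maximum norm. A grid with $\lceil\Lambda n\rceil$ points per coordinate changes log-densities by at most $1/n$. Corollary 3.2 then gives risk at most
$$\frac1{1-\gamma}\left\{\inf_\theta R_\mu(q_\theta)+\frac{1+p\log\lceil\Lambda n\rceil}{n}\right\}.$$

**Remark 3.5 (All rewards at once).** A reward $r:\mathcal S\to[0,1]$ has value $V_r=Mr/\alpha$, estimated by $\hat V_r=\hat qr/\alpha$. In Corollary 3.3(1), Pinsker's inequality gives
$$\mathbb E\int\sup_r(\hat V_r-V_r)^2\,d\nu\le \frac{C\log N}{2(1-\gamma)^3n}.$$

**Remark 3.6 (One-step models).** Under exact realizability, one could in principle recover a one-step kernel $q_i(\alpha I+\gamma q_i)^{-1}$ from each valid model. Learning $P$ among these would give the rate in Corollary 3.3(1). That route inverts an operator on the whole state space. It also does not yield our oracle inequalities, since a model close to $M$ need not be the successor measure of any chain.

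### 3.1 Training with one synthetic sample per model

The integral in (3) can be avoided. Draw $Y_{t,i}\sim q_i(S'_t)$, replace $L_{t,i}$ in (4) by
$$
\hat L_{t,i}=\alpha\rho_{t,i}(S'_t)+\gamma\rho_{t,i}(Y_{t,i})\frac{\bar q_t(Y_{t,i}\mid S'_t)}{q_i(Y_{t,i}\mid S'_t)},
$$
and renormalize the weights. Given the gates, a step with $N$ models uses $N$ samples and $O(N^2)$ density evaluations, whatever the horizon.

**Theorem 3.7.** *This rule satisfies the bound of Theorem 3.1 with the infimum restricted to indices for which $q_i=M$.*

### 3.2 Training on a single trajectory

Now let $S_1,S_2,\dots$ follow $P$ from any initial law, and put $S'_t=S_{t+1}$. Use unit gates, and bootstrap from the *updated* mixture: replace $\bar q_t(y\mid S'_t)$ in (3) by $\bar q_{t+1}(y\mid S_{t+1})$. The update becomes $W_{t+1}=\alpha u+\gamma W_{t+1}A$, where
$$
u_i=W_{t,i}\rho_{t,i}(S_{t+1}),\qquad A_{ji}=W_{t,i}\int\rho_{t,i}(y)\,q_j(y\mid S_{t+1})\,dy .
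$$
Here $u$ is a probability vector and $A$ is stochastic. The unique probability solution is $W_{t+1}=\alpha u\sum_{k\ge0}\gamma^kA^k$.

**Theorem 3.8.** *For every chain and every $n$,*
$$
\sum_{t=1}^n\mathbb E D_{\bar q_t}(S_t)\le\frac1{1-\gamma}\inf_i\left\{\sum_{t=1}^n\mathbb ED_{q_i}(S_t)+\log\frac1{\pi_i}\right\}.
$$

### 3.3 Value functions

The argument also applies to arbitrary candidates $v_i:\mathcal S\to(0,1)$ for the normalized value $v=Mr$ of one reward $r:\mathcal S\to[0,1]$. With $\bar v_t=\sum_iW_{t,i}v_i$, use
$$
W_{t+1,i}=W_{t,i}\left(1+\Delta_t\,\frac{v_i(S_t)-\bar v_t(S_t)}{\bar v_t(S_t)(1-\bar v_t(S_t))}\right),\qquad \Delta_t=\alpha r(S'_t)+\gamma\bar v_t(S'_t)-\bar v_t(S_t).
$$

**Corollary 3.9.** *With independent on-policy transitions, $\hat v=\frac1n\sum_{t\le n}\bar v_t$ satisfies*
$$
\mathbb E\int\mathrm{kl}(v,\hat v)\,d\mu\le\frac1{1-\gamma}\inf_i\left\{\int\mathrm{kl}(v,v_i)\,d\mu+\frac1n\log\frac1{\pi_i}\right\}.
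$$

## 4. Importance of mixing over models

The standard method refits one model to its own target. With unlimited on-policy data and a class $\mathcal Q$, one step is
$$
q^+\in\arg\min_{q'\in\mathcal Q}\int\mathsf{KL}\big(Tq(s)\,\|\,q'(s)\big)\,\mu(ds). \tag{5}
$$

**Proposition 4.1.**

1. *For every $\gamma\in(0,1)$ and $K\ge2$, there are a $K$-state chain and a two-model class containing $M$ with the following property. From every initial kernel other than $M$, all subsequent iterates of (5) have risk $\log K$.*
2. *If $\mathcal Q$ is convex and the minimum in (5) is finite and attained, then*
$$R_\mu(q^+)\le\gamma R_\mu(q)+\inf_{q'\in\mathcal Q}R_\mu(q').$$

Part 1 is a conditional version of the two-Gaussian example of Bakshi and Chakraborty (2026, Appendix B.1). There, refitting on a mixture of the truth and the current model leaves a wrong model in place. On the instance in Part 1, our rule has risk at most $\log2/((1-\gamma)n)$.

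Part 2 shows that passing to mixtures repairs the population iteration. Theorem 3.1 obtains the same approximation factor from finite data. It pays only for the complexity of the original class, which can be far smaller than that of its convex hull.

## 5. Optimality of the rates

The following bounds apply to all estimators, including randomized ones that know $\mu$, $\nu$ and the class. All state spaces are finite.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$, $n\ge1$ and $N\ge2$.*

1. *For $1\le C\le n+1$, there are $\mu,\nu$ and $N$ chains with $\xi\le C\mu$, on-policy when $C=1$, such that every estimator satisfies*
$$\max_P\mathbb ER_\nu(\hat q)\ge\frac{C\log N}{e\,\big((1-\gamma)(n+1)+2\gamma C\big)}.$$
2. *For $0<\varepsilon\le1/3$, there are two models and a family of on-policy chains, each with $\min_iR_\mu(q_i)\le\varepsilon$, such that every estimator satisfies*
$$\max_P\mathbb ER_\mu(\hat q)\ge\frac{\gamma\,\varepsilon}{2(1-\gamma)}\left(1+\frac{\varepsilon}{1-\gamma}\right)^{-2}.$$
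3. *There are $N$ chains and a starting state such that any predictions $\hat q_t$ based on $S_1,\dots,S_t$ satisfy*
$$\max_P\sum_{t=1}^n\mathbb ED_{\hat q_t}(S_t)\ge\frac{(1-\gamma^n)\log N}{1-\gamma}.$$

In Parts 1 and 3, the class consists of the $N$ successor measures. Hence Corollary 3.3(1) is optimal within a factor $e+o(1)$ as $(1-\gamma)n/C\to\infty$, and the constant in Theorem 3.8 cannot be reduced. Part 2 shows that the horizon factor on the approximation error is necessary at every sample size.

## 6. Conclusion & Future Directions

Bootstrapping can learn a successor measure at the minimax rate with an arbitrary model class. The update that achieves this averages likelihood ratios over the synthetic targets, where maximum likelihood averages their logarithms.

Our bounds hold in expectation, and the one-sample variant is analyzed only under realizability. The off-policy gates use an estimate of the sampling density. The rule also keeps a weight for each model, so the results do not cover gradient training of a single network. An efficient implementation for large parametric classes is the main remaining question.

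## Impact Statement

This work is theoretical and involves no data collection or deployed system.

## A. Proofs & Additional Results in Section 3

We use the Gibbs variational inequality. If $F,G$ are probability measures with $\mathsf{KL}(F\|G)<\infty$, and $\rho\ge0$ has $(\log\rho)_-\in L^1(F)$, then
$$
\log\int\rho\,dG\ge\int\log\rho\,dF-\mathsf{KL}(F\|G). \tag{6}
$$
It follows by applying Jensen's inequality to $\int\rho\,dG\ge\int\rho\,(dF/dG)^{-1}dF$. On two points, for $a,b\in[0,1]$, it reads
$$
\log(1-b+bL)\ge a\log L-\mathrm{kl}(a,b). \tag{7}
$$
For densities $f,p$ we have $\int f(\log(p/f))_+\le\int p=1$. Hence
$$
\int f\,|\log(f/p)|\le\mathsf{KL}(f\|p)+2. \tag{8}
$$

The next lemma is the main step. It shows that using synthetic targets costs at most $\gamma$ times their error at the next state.

**Lemma A.1.** *Fix $s$ and kernels $p,q,b$ with $D_p(s)$, $D_q(s)$ and $PD_b(s)$ finite. Let $\rho\ge0$ equal $q(y\mid s)/p(y\mid s)$ wherever $0<p(y\mid s)<\infty$. For $S'\sim P(s)$, define*
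$$
X=\alpha\log\rho(S')+\gamma\int\log\rho(y)\,M(y\mid S')\,dy-\gamma D_b(S').
$$
*Then, almost surely,*
$$\log\Big(\alpha\rho(S')+\gamma\int\rho(y)\,b(y\mid S')\,dy\Big)\ge X.$$
*Moreover,*
$$
\mathbb EX=D_p(s)-D_q(s)-\gamma PD_b(s),\qquad \mathbb E|X|\le D_p(s)+D_q(s)+\gamma PD_b(s)+4 .
$$

*Proof.* Put $F_{s'}=\alpha\delta_{s'}+\gamma M(s')$ and $G_{s'}=\alpha\delta_{s'}+\gamma b(s')$. Joint convexity gives $\mathsf{KL}(F_{s'}\|G_{s'})\le\gamma D_b(s')$. By (1), $\mathbb EF_{S'}=M(s)$.

For $M(s)$-almost every $y$,
$$\log\rho(y)=\log\frac{M(y\mid s)}{p(y\mid s)}-\log\frac{M(y\mid s)}{q(y\mid s)}.$$
Its integral against $M(s)$ is $D_p(s)-D_q(s)$. By (8), the integral of its absolute value is at most $D_p(s)+D_q(s)+4$.

Since $X=\int\log\rho\,dF_{S'}-\gamma D_b(S')$, Fubini's theorem gives both moment claims. It also shows that (6) applies to $F_{S'},G_{S'}$ almost surely, which gives the first claim. ∎

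**Proof of Theorem 3.1.** Fix $i$ for which the expression in braces is finite. Put
$$\Gamma=\int\mathrm{kl}(g,g_i)\,d\mu,\qquad \Phi_t=\log(1/W_{t,i})\ge0,\qquad \bar D_t=D_{\bar q_t}.$$
Write $\mathbb E_t$ for expectation given the first $t-1$ transitions. Suppose inductively that $\Phi_t<\infty$ almost surely.

We first check integrability. The denominator defining $\bar q_t$ is at most 1, so $\bar q_t\ge W_{t,i}g_iq_i$. Therefore
$$
\bar D_t\le D_{q_i}+\Phi_t+\log(1/g_i). \tag{9}
$$
Since $a\log(1/b)\le\mathrm{kl}(a,b)+\log2$, we have $\int\log(1/g_i)\,d\xi\le\kappa(\Gamma+\log2)$. Thus $\bar D_t\in L^1(\xi)$. By (2), $P\bar D_t\in L^1(\xi)$ as well, and
$$
\int(\bar D_t-\gamma P\bar D_t)\,d\xi=\alpha R_\nu(\bar q_t). \tag{10}
$$

For $\xi$-almost every value of $S_t$, Lemma A.1 applies with $p=b=\bar q_t$ and $q=q_i$. Call the resulting variable $X_t$, and set $X_t=0$ where $g(S_t)=0$. By (4) and (7),
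$$
\Phi_{t+1}\le\Phi_t-g(S_t)X_t+\mathrm{kl}\big(g(S_t),g_i(S_t)\big). \tag{11}
$$
Because $g\,d\mu=d\xi/\kappa$, the lemma shows that $g(S_t)X_t$ is conditionally integrable. Together with (10), it gives
$$\mathbb E_t[g(S_t)X_t]=\frac{\alpha R_\nu(\bar q_t)-R_\xi(q_i)}\kappa.$$
Hence
$$
\mathbb E_t\Phi_{t+1}+\frac\alpha\kappa R_\nu(\bar q_t)\le\Phi_t+\frac{R_\xi(q_i)}\kappa+\Gamma. \tag{12}
$$
In particular $\Phi_{t+1}<\infty$ almost surely, which continues the induction.

All terms in (12) are nonnegative, so their expectations are finite by induction. Take expectations and sum over $t\le n$. Use $\Phi_1=\log(1/\pi_i)$ and $\Phi_{n+1}\ge0$. Convexity gives $R_\nu(\hat q)\le\frac1n\sum_tR_\nu(\bar q_t)$, which completes the proof. ∎

**Proof of Corollary 3.3.** For Part 1, take $\kappa=C$. The true model has $\xi_i=\xi$, so $g_i=g$ holds $\mu$-almost everywhere.

For Part 2, take $\kappa=2C$, so that $g,g_i\le1/2$. Let $\ell(a,b)=a\log(a/b)-a+b$. The formulas
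$$
\ell(a,b)=\int_a^b\frac{x-a}x\,dx,\qquad\mathrm{kl}(a,b)=\int_a^b\frac{x-a}{x(1-x)}\,dx
$$
give $\mathrm{kl}\le2\ell$ on $[0,1/2]^2$. Since $\ell$ is homogeneous of degree one,
$$
\kappa\int\mathrm{kl}(g,g_i)\,d\mu\le2\int\ell\Big(\frac\xi\mu,\ \frac{\xi_i}{\hat\mu}\wedge C\Big)\,d\mu. \tag{13}
$$

Fix $a\in[0,C]$ and put $f(x)=\ell(a,e^x\wedge C)$. Then $f(x)\le\ell(a,e^x)$. For $e^x<C$, we have $f'(x)=e^x-a$ and $f(x)\ge(e^x-a)^2/(2C)$. Beyond that point $f$ is constant. So $\sqrt f$ is $\sqrt{C/2}$-Lipschitz, and $f(x+z)\le2f(x)+Cz^2$.

For $z\ge0$ we also have $f(x+z)\le\max\{f(x),C\}$. This holds because $\ell(a,\cdot)$ decreases on $[0,a]$ and is at most $C$ on $[a,C]$. Combining the two bounds, for every real $z$,
$$
f(x+z)\le2f(x)+C(z\wedge1)^2\le2\ell(a,e^x)+7C(1-e^{-z/2})^2 .
$$
The last step uses $|1-e^{-z/2}|\ge(1-e^{-1/2})\,|z\wedge1|$.

Apply this with $a=\xi/\mu$, $e^x=\xi_i/\mu$ and $e^z=\mu/\hat\mu$. Where $\hat\mu=0$, the resulting bound holds because $\ell(a,C)\le C$. Where $\xi_i=0<\hat\mu$, it is immediate. The right side of (13) is therefore at most
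$$4\,\mathsf{KL}(\xi\|\xi_i)+14CH^2(\mu,\hat\mu).$$
Joint convexity gives $\mathsf{KL}(\xi\|\xi_i)\le\gamma R_\nu(q_i)$. Now apply Theorem 3.1. ∎

**Proof of Theorem 3.7.** Fix $i$ with $q_i=M$ and $\Gamma<\infty$. Let $\mathbb E_t$ also condition on earlier synthetic samples. Let $Z_t$ be the total weight before renormalization.

Given the past and the current transition, each $\hat L_{t,j}$ has mean at most $L_{t,j}$. Hence $\mathbb E_tZ_t\le1$. By concavity of the logarithm,
$$
\log\hat L_{t,i}\ge\hat X_t:=\alpha\log\rho_{t,i}(S'_t)+\gamma\log\rho_{t,i}(Y_{t,i})+\gamma\log\frac{\bar q_t(Y_{t,i}\mid S'_t)}{M(Y_{t,i}\mid S'_t)}.
$$
On $\{g(S_t)>0\}$, the mean of $\hat X_t$ over $Y_{t,i}\sim M(S'_t)$ is $X_t$. By (8) and (9), $g(S_t)\hat X_t$ is conditionally integrable. In particular, model $i$ keeps positive weight and $0<Z_t<\infty$ almost surely.

Inequality (11) now holds with $\hat X_t$ in place of $X_t$ and an added term $\log Z_t\le Z_t-1$. Taking conditional expectations gives (12), and the rest of the proof is unchanged. ∎

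**Proof of Theorem 3.8.** Fix $i$ such that $e_t=\mathbb ED_{q_i}(S_t)$ is finite for all $t\le n$. Put $a_t=\mathbb ED_{\bar q_t}(S_t)$ and $\phi_t=\mathbb E\log(1/W_{t,i})$. As in (9), $a_t\le e_t+\phi_t$.

The update gives $W_{t+1,i}\ge\alpha W_{t,i}\rho_{t,i}(S_{t+1})$. Using $\alpha P\le M$ and (8),
$$\phi_{t+1}\le\phi_t+\log(1/\alpha)+(a_t+e_t+4)/\alpha.$$
By induction, $a_t$ and $\phi_t$ are finite for $t\le n$.

Given $S_1,\dots,S_t$, the law $\bar q_{t+1}(S_{t+1})$ is a measurable function of $S_{t+1}$. It therefore defines a kernel $b$. Lemma A.1 with this $b$, $p=\bar q_t$ and $q=q_i$ gives
$$
a_t-\gamma a_{t+1}\le e_t+\phi_t-\phi_{t+1}\qquad(t<n).
$$
Sum these inequalities and add $a_n\le e_n+\phi_n$. The left side is $\alpha\sum_{t\le n}a_t+\gamma a_1$, and the right side is $\sum_{t\le n}e_t+\log(1/\pi_i)$. ∎

**Proof of Corollary 3.9.** Let the outcome $y$ range over $\{0,1\}$. Replace $M(s)$, $q_i(s)$ and $\delta_{s'}$ by the Bernoulli laws with means $v(s)$, $v_i(s)$ and $r(s')$. With $z=\alpha r(S'_t)+\gamma\bar v_t(S'_t)$, formula (3) becomes
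$$
L_{t,i}=z\,\frac{v_i(S_t)}{\bar v_t(S_t)}+(1-z)\frac{1-v_i(S_t)}{1-\bar v_t(S_t)},
$$
which equals the stated multiplier.

In Lemma A.1, take $X=\int\log\rho\,dF_{S'}-\gamma D_b(S')$. Its proof needs only joint convexity and $\mathbb EF_{S'}=M(s)$. The latter is now the Bellman equation $v=\alpha Pr+\gamma Pv$. The proof of Theorem 3.1 then applies with $\kappa=1$ and unit gates. ∎

## B. Proofs of Results in Section 4

**Proof of Proposition 4.1.** *Part 1.* Let $P=I$ on $K$ states and let $\mu$ be uniform, so $M=I$. Take $\mathcal Q=\{I,U\}$, where every row of $U$ is uniform. If $q\ne I$, then $Tq=\alpha I+\gamma q$ has a positive off-diagonal entry. The objective in (5) is then infinite at $I$ and finite at $U$. So $q^+=U\neq I$, and $R_\mu(U)=\log K$.

*Part 2.* Fix $q'\in\mathcal Q$. We may assume that $R_\mu(q)$ and $R_\mu(q')$ are finite. Let $F=\mu\otimes M$ and $G=\mu\otimes Tq$. Joint convexity and $\mu P=\mu$ give $\mathsf{KL}(F\|G)\le\gamma R_\mu(q)$.

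We use the first-order condition for KL projections (Csiszár and Tusnády, 1984). For $0<h\le1/2$, optimality of $q^+$ gives
$$
\int h^{-1}\log\big(1+h(q'/q^+-1)\big)\,dG\le0 .
$$
The integrand is at least $-2\log2$ and increases to $q'/q^+-1$ as $h\downarrow0$. Thus $\int(q'/q^+)\,dG\le1$.

The negative part of $\log(q'/q^+)=\log(M/q^+)-\log(M/q')$ is $F$-integrable. So (6) gives
$$0\ge R_\mu(q^+)-R_\mu(q')-\gamma R_\mu(q).\qquad∎$$

## C. Proofs of Results in Section 5

We use one fact in all three parts. Let $F_b=(1-\beta)F+\beta\delta_{y_b}$, where $y_1,\dots,y_N$ are distinct points of $F$-measure zero. Let $\bar F$ be the average of the $F_b$. For every probability measure $G$,
$$
\frac1N\sum_b\mathsf{KL}(F_b\|G)=\frac1N\sum_b\mathsf{KL}(F_b\|\bar F)+\mathsf{KL}(\bar F\|G)\ge\beta\log N. \tag{14}
$$

**Proof of Theorem 5.1.** *Part 1.* The states are $\{0,1\}\times\mathbb Z_N$ and an absorbing state $z$. For $b\in\mathbb Z_N$, pair $(0,x)$ with $(1,x+b)$. Chain $b$ moves from a paired state to its partner with probability $p=C/(n+1)$, and otherwise stays.

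Let $\nu$ be uniform on the paired states, and let $\mu=\nu/C+(1-1/C)\delta_z$. Then $\nu$ is stationary and $\xi=\nu\le C\mu$.

From a paired state, $M$ puts mass $\beta$ on the partner and the rest on the state itself. Here
$$
1-2\beta=\alpha\sum_{j\ge0}\gamma^j(1-2p)^{j+1},\qquad\text{so}\qquad\beta=\frac p{\alpha+2\gamma p}.
$$
With probability $(1-p/C)^n\ge1/e$, no observed transition changes state. On this event the law of the data does not depend on $b$. Average over uniform $b$ and apply (14) at each paired state. The risk is at least $\beta\log N/e$, as claimed.

*Part 2.* We route each move through a large set of indistinguishable states, a device also used by Foster et al. (2022).

There are four *visible* states $(a,x)\in\mathbb Z_2^2$. There are also two pools $\mathcal H_0,\mathcal H_1$, each of $2K$ *hidden* states, with $K>n^2$. An instance consists of a bit $b$ and a split of each pool $\mathcal H_a$ into blocks $\mathcal H_{a,0},\mathcal H_{a,1}$ of size $K$. The learner observes hidden states but is not told their blocks. The transitions are:

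- From $(a,x)$, stay with probability $1-p$. Otherwise move to a uniform element of $\mathcal H_{a,x}$.
- From any state in $\mathcal H_{a,x}$, move to $(a+1,x+b)$.

Choose $p$ so that $\varepsilon=2p\log2/(1+p)$. Since $\varepsilon\le1/3$, we have $p<\varepsilon$. Let $\mu$ spread mass $1/(1+p)$ uniformly over visible states and mass $p/(1+p)$ uniformly over hidden states. It is stationary for every instance.

*The models.* Merging each block gives an eight-state chain, whose successor measure $\tilde M_b$ does not depend on the splits. If $s$ and $y$ lie in merged states $u$ and $w$, then $M(y\mid s)=\tilde M_b(w\mid u)/|w|$.

Define $q_b(y\mid s)$ by averaging this expression over the possible $u$ and, independently, the possible $w$. There is one possibility for a visible state and two for a hidden state. Then $q_b$ is a kernel that does not depend on the splits, and
$$
M(y\mid s)\le2^{\mathbf 1\{s\text{ hidden}\}+\mathbf 1\{y\text{ hidden}\}}\,q_b(y\mid s).
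$$
Since $\mu M=\mu$, this gives $R_\mu(q_b)\le2p\log2/(1+p)=\varepsilon$.

*The data.* Draw $b$ and the splits uniformly. The data can be generated by drawing $n$ independent stationary transitions of the merged chain, then replacing each occurrence of a block by an independent uniform member. Given the merged transitions, a hidden state repeats with probability at most $n^2/K$.

Condition also on there being no repeat. By permutation symmetry, the states seen in each pool then form a uniformly random list of distinct elements. Moreover, the merged transitions with their block labels erased have a law that does not depend on $b$. Indeed, a transition out of $\mathcal H_a$ is equally likely to end at $(a+1,0)$ or $(a+1,1)$.

Hence there is a single probability law $Q$ such that, for each $b$, the law of the data averaged over splits is at least $(1-n^2/K)Q$.

*The risk.* From $(a,x)$, let $\beta$ be the mass that $M$ puts on $(a+1,x+b)$. Counting only paths that enter a pool once,
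$$
\beta\ge\sum_{j,l\ge0}\alpha\gamma^{j+l+1}p(1-p)^{j+l}=\frac{\alpha\gamma p}{(\alpha+\gamma p)^2}.
$$
Merge each pool into one outcome, which can only decrease KL divergence. After merging, $M((a,x))$ does not depend on the splits. It depends on $b$ only through the location of the atom of mass $\beta$. By (14), the average risk is at least
$$
\Big(1-\frac{n^2}K\Big)\frac{\beta\log2}{1+p}\ge\Big(1-\frac{n^2}K\Big)\frac{\alpha\gamma\varepsilon}{2(\alpha+\gamma p)^2}.
$$
Since $\gamma p<\varepsilon$, a sufficiently large $K$ gives the claim.

*Part 3.* Chain $b\in\{1,\dots,N\}$ starts at 1 and follows $1\to2\to\dots\to n\to z_b$, where $z_1,\dots,z_N$ are absorbing. The observations $S_t=t$ for $t\le n$ do not depend on $b$. The law $M(t)$ puts mass $\gamma^{n-t}$ on $z_b$, and its remaining part does not depend on $b$. By (14), the cumulative risk averaged over $b$ is at least
$$\sum_{t=1}^n\gamma^{n-t}\log N=\frac{(1-\gamma^n)\log N}{1-\gamma}.\qquad∎$$
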